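\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bm}{\boldsymbol}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
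\newcommand{\cI}{\mathcal{I}}
\numberwithin{equation}{section}

\begin{document}
\title{Minimax estimation of high-dimensional\\ quantile index regression in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile index regression lets the location, scale and shape of a conditional tail depend on separate linear indices. With $p$ covariates and $s$ nonzero coefficients, Zhang, Si, Li and Tsai (2021) obtained an error bound of nominal order $\sqrt{s\log p/n}$ for the global minimizer of a nonconvex loss over a ball centered at the unknown parameter. This paper removes the unknown ball and attains the minimax rate $\sqrt{s\log(ep/s)/n}$, without knowledge of $s$, for smooth identified models with sub-Gaussian covariates and a parameter of bounded norm. Under one more condition on the quantile function, an algorithm started at zero attains this rate in $O(np\log n)$ operations. The condition is verified for the heavy-tailed Tukey lambda, generalized Pareto and generalized extreme value models. The main tool is a duality theorem, which provides a bounded score that points toward the true parameter from afar. When the condition fails, a low-degree lower bound indicates that about $s^2$ observations are needed for efficient computation.
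\end{abstract}

\textit{Keywords}: Global convergence; Hard thresholding; High-dimensional analysis; Minimax rate; Quantile regression; Tukey lambda distribution.

\section{Introduction}

Since \cite{KB78}, quantile regression has been a standard way to describe how covariates act on different parts of a distribution, and its linear version is well understood in high dimensions; see, e.g., \cite{BC11}, \cite{TWZ22} and \cite{WH24}. Far tails are harder, because few observations fall there and some structure must be assumed in order to extrapolate.

Two approaches are available when there are many covariates. The first combines extreme value theory with a linear quantile or a single linear index; see \cite{TWL}, \cite{STW24} and \cite{CZ26}. The second is the quantile index regression (QIR) of \cite{ZSLT21}, whose journal version is \cite{ZZSL}. For a response $Y$, covariates $\bX\in\mathbb{R}^p$ and a set of levels $\cI$, it postulates that
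\begin{equation}\label{model}
Q_Y(\tau|\bX)=Q(\tau,\bgamma(\bX,\bbeta_0)),\quad \tau\in\cI,\qquad
\bgamma(\bX,\bbeta)=(\bX'\bbeta_1,\ldots,\bX'\bbeta_d)',
\end{equation}
where $Q$ is known, $d$ is fixed and $\bbeta=(\bbeta_1',\ldots,\bbeta_d')'$. Nothing is assumed at other levels. The location, scale and shape of the tail can thus vary in different directions.

The main high-dimensional result of \citet[Theorem 4]{ZSLT21} is an error bound of nominal order $\sqrt{s\log p/n}$ for a penalized composite quantile regression (CQR) estimator of an $s$-sparse $\bbeta_0$; all comparisons below are with this arXiv version. The result leaves three difficulties. The minimization is over a ball centered at $\bbeta_0$. The bound concerns a global minimizer of a nonconvex and nonsmooth function, which no efficient algorithm is shown to find. Moreover, its curvature constant is $O(p^{-1/2})$ for every model with an identity-linked location index, so that for such models the bound does not tend to zero when $p\gg n$; see Section \ref{sec:hd}.

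The sharper rate $\sqrt{s\log(ep/s)/n}$ is known for convex losses \citep{BLT18,ACL19}. For nonlinear models, global convergence is known when the regression function is a monotone function of one index \citep{KKKS11,YWLEZ15} or a monotone vector field \citep{JNXX23}. Model \eqref{model} has several indices and a scalar response, and does not come with such a field. For Gaussian covariates, the tractability of multi-index models has been characterized through conditional moments of the indices given the response, which go back to the inverse regression of \cite{Li91}; see \cite{DPLB24}, \cite{DLB25} and \cite{DIKZ25}. The present paper connects these two lines of work. It shows that a condition on the inverse regression is equivalent to the existence of a score with the directional property that monotonicity would give, and that one score serves all sub-Gaussian designs in a given class. There are three contributions.
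\begin{itemize}
\item[(a)] Section \ref{sec:score} proves this equivalence, and verifies the condition for three heavy-tailed families, including the Tukey lambda model with the links of \cite{ZSLT21}.
\item[(b)] Section \ref{sec:hd} contains the main theorem. The rate $\sqrt{s\log(ep/s)/n}$ is attained without a neighborhood of $\bbeta_0$, without knowledge of $s$, and with constants free of $(n,p,s)$. Under the condition in (a), the cost is that of $O(\log n)$ passes through the data.
\item[(c)] Section \ref{sec:lower} shows that the rate is minimax, and gives a low-degree lower bound whenever the condition fails. This happens for the Tukey lambda model on $\cI=(0.96,0.99)$, but not on $(0.96,1)$.
\end{itemize}
Section 3 comments on implementation, Section 4 concludes, and the Appendix contains the proofs.

Throughout, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\|\cdot\|_0$ counts nonzero entries, and $\|Z\|_{\psi_j}=\inf\{t>0:E\exp(|Z/t|^j)\le2\}$ for $j=1,2$. The check function is $\rho_\tau(x)=x\{\tau-I(x<0)\}$. We write
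\[
N=dp,\qquad \ell(k)=k\log(eN/k)\ \ (1\le k\le N),\qquad \ell(0)=0,
\]
and note that $\ell$ is increasing with $\ell(k)\ge k$.

\section{Quantile index regression}

\subsection{Model and assumptions}

Let $(Y_i,\bX_i)$, $1\le i\le n$, be independent copies of $(Y,\bX)$, and write $\bG=\bgamma(\bX,\bbeta_0)$. Link functions are absorbed into $Q$. We take $\cI\subset(0,1)$ to be open, and allow $Y$ to take the values $\pm\infty$. Fix distinct levels $\tau_1,\ldots,\tau_K\in\cI$ and put $q_k(\bgamma)=Q(\tau_k,\bgamma)$.

\begin{assumption}\label{a:Q}
The function $Q$ is twice continuously differentiable on $\cI\times\mathbb{R}^d$ and increasing in $\tau$, with $\partial Q/\partial\tau>0$. The map $\bgamma\mapsto(q_1(\bgamma),\ldots,q_K(\bgamma))$ is one-to-one, and its Jacobian has rank $d$ everywhere.
\end{assumption}

By continuity and strict monotonicity in $\tau$, model \eqref{model} is then equivalent to $P\{Y\le Q(\tau,\bG)|\bX\}=\tau$ for all $\tau\in\cI$. No separate assumption on the conditional density is needed.

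\begin{assumption}\label{a:X}
For fixed $\sigma,\kappa,R>0$ and a fixed compact set $\Gamma\subset\mathbb{R}^d$, we have $\|\bbeta_0\|\le R$ and, for all unit vectors $\bu\in\mathbb{R}^p$,
\[
\|\bu'\bX\|_{\psi_2}\le\sigma\qquad\text{and}\qquad E\{(\bu'\bX)^2I(\bG\in\Gamma)\}\ge\kappa .
\]
\end{assumption}

The radius $R$ is arbitrary, an intercept is allowed, and neither $\bX$ nor $\bG$ has to be bounded. If the smallest eigenvalue of $E(\bX\bX')$ is at least $2\kappa$, the last inequality follows from the Cauchy--Schwarz inequality, with $\Gamma$ a ball depending only on $(\sigma,\kappa,R)$.

Denote by $\mathcal P(s)$ the set of laws of $(Y,\bX)$ satisfying \eqref{model} and Assumption \ref{a:X} with $\|\bbeta_0\|_0\le s$. A \emph{constant} may depend on $(Q,\cI,\tau_1,\ldots,\tau_K,\Gamma,\sigma,\kappa,R)$, but not on $n$, $p$, $s$ or the law. The letters $c$ and $C$ stand for positive constants that may change from line to line.

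\begin{example}\label{ex:tail}
Let $\cI=(\tau_0,1)$ with $\tau_0\ge1/2$, $d=3$ and
\[
Q(\tau,\bgamma)=g_1(\gamma_1)+g_2(\gamma_2)\,Q_0(\tau,g_3(\gamma_3)),\qquad
Q_0(\tau,\lambda)=\int_{A(\tau)}^{B(\tau)}v^{\lambda-1}dv .
\]
The choices $(A,B)=(1-\tau,\tau)$, $(1-\tau,1)$ and $(-\log\tau,1)$ give the Tukey lambda, generalized Pareto and generalized extreme value models. The tail is heavy when $g_3(\gamma_3)<0$. The $g_j$'s are twice continuously differentiable with nonvanishing derivatives, and satisfy $g_2>0$, $g_3<1$ and $|g_1(x)|+g_2(x)\le Ce^{C|x|}$. These conditions cover $g_1(x)=x$, $g_2(x)=\log(1+e^x)$ and $g_3=1-g_2$, as used by \cite{ZSLT21}.
\end{example}

\subsection{Global and local scores}\label{sec:score}

A score is a function $\bphi(\bgamma,y)\in\mathbb{R}^d$ that proposes a direction in which to move a working index $\bgamma$ after seeing $y$. We look for one that points toward the true index on average, even when the two are far apart. The next definition describes the only obstacle.

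\begin{definition}
A random pair $(\bG,Y)$ is a \emph{mixture} if $\|\bG\|$ has a finite $\psi_2$-norm and $P\{Y\le Q(\tau,\bG)|\bG\}=\tau$ for all $\tau\in\cI$. It is \emph{silent} if $E(\bG|Y)=E(\bG)$.
\end{definition}

\begin{assumption}\label{a:V}
In every silent mixture, $\bG=E(\bG)$ almost surely on the event $\{\bG\in\Gamma\}$.
\end{assumption}

This is a property of $(Q,\cI,\Gamma)$ alone, and involves neither $p$ nor the law of $\bX$.

\begin{lemma}\label{l:tail}
For the three models in Example \ref{ex:tail}, (i) Assumption \ref{a:Q} holds if $K\ge3$, and (ii) Assumption \ref{a:V} holds for every compact $\Gamma\subset\{\bgamma:g_3(\gamma_3)<0\}$.
\end{lemma}

If $g_3$ is negative, there is thus no restriction on $\Gamma$. Otherwise, Assumption \ref{a:X} asks that the covariates be nondegenerate on the heavy-tailed part of the population, while the remaining part may have light or bounded tails.

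For $M>0$, let $\mathcal M(M)$ be the set of laws of $(\bG,\bH,Y)\in\mathbb{R}^d\times\mathbb{R}^d\times[-\infty,\infty]$ under which $\|\bG\|$ and $\|\bH\|$ have $\psi_2$-norms at most $M$ and
\begin{equation}\label{constraint}
P\{Y\le Q(\tau,\bG)|\bG,\bH\}=\tau\quad\text{for all }\tau\in\cI .
\end{equation}
Here $\bH$ plays the role of the working index. Let $\mathcal V$ be the linear space of scores whose components are polynomials in $\arctan\gamma_1,\ldots,\arctan\gamma_d$ and $\arctan y$.

\begin{theorem}\label{t:dual}
Under Assumption \ref{a:Q}, Assumption \ref{a:V} holds if and only if, for all $M,\epsilon>0$, there exists $\bphi^{\rm g}\in\mathcal V$ such that
\begin{equation}\label{global}
E\{(\bG-\bH)'\bphi^{\rm g}(\bH,Y)\}\ \ge\ E\{\|\bG-\bH\|^2I(\bG\in\Gamma)\}-\epsilon
\end{equation}
for every law in $\mathcal M(M)$. The coefficients of $\bphi^{\rm g}$ can be taken rational.
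\end{theorem}

We call $\bphi^{\rm g}$ a global score. Because of the slack $\epsilon$, it only leads to a fixed neighborhood of $\bbeta_0$. Inside that neighborhood we use the local score
\begin{equation}\label{local}
\bphi^{\rm loc}_r(\bgamma,y)=\chi(\bgamma)\sum_{k=1}^K\nabla q_k(\bgamma)\Big[\tau_k-\Lambda\Big\{\frac{q_k(\bgamma)-y}{r}\Big\}\Big],
\end{equation}
where $\chi(\bgamma)=\max\{1-\operatorname{dist}(\bgamma,\Gamma),0\}$ and $\Lambda$ is the uniform distribution function on $[-1/2,1/2]$. Apart from the cutoff $\chi$, this is the CQR score smoothed with bandwidth $r$, as in \cite{TWZ22}.

\subsection{High-dimensional estimation}\label{sec:hd}

The estimator uses positive constants $r_*,r_0,\eta,\delta$ and $c_0$. Set $\bphi_r=\bphi_r^{\rm loc}$ for $r\le r_*$ and $\bphi_r=\bphi^{\rm g}$ for $r>r_*$, and let
\[
\bPhi_n(\bbeta;r)=\frac1n\sum_{i=1}^n\bphi_r(\bgamma(\bX_i,\bbeta),Y_i)\otimes\bX_i .
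\]
Let $\mathcal T_k$ keep the $k$ entries of a vector that are largest in magnitude and set the others to zero. With
\[
r_t=(1-\delta)^tr_0\qquad\text{and}\qquad k_t=\max\{0\le k\le N:\ \ell(k)\le c_0nr_t^2\},
\]
we iterate
\begin{equation}\label{iteration}
\bbeta^{(t+1)}=\mathcal T_{k_{t+1}}\big\{\bbeta^{(t)}+\eta\,\bPhi_n(\bbeta^{(t)};r_t)\big\},\qquad t=0,1,\ldots .
\end{equation}
The estimator $\widehat\bbeta_n$ is $\bbeta^{(t)}$ for the first $t$ at which $k_{t+1}=0$ or $\|\bbeta^{(t+1)}-\bbeta^{(t)}\|>2r_t$. Hard thresholding at an inflated sparsity level is taken from \cite{JTK14}. A geometric schedule was used for adaptive estimation in linear regression by \cite{Nd20}, and the stopping rule follows the principle of \cite{Le90}.

Two starts are considered. The \emph{zero start} has $\bbeta^{(0)}=\bm0$ and $r_0=R$. The \emph{search start} needs no global score, but is combinatorial. It has $r_0=r_*$, and $\bbeta^{(0)}$ minimizes
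\begin{equation}\label{pilot}
L_n(\bbeta)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\rho_{\tau_k}\big\{\arctan Y_i-\arctan q_k(\Pi\bgamma(\bX_i,\bbeta))\big\}
\end{equation}
over $\{\bbeta:\|\bbeta\|\le R,\ \|\bbeta\|_0\le k_0\}$, where $\Pi$ projects onto a centered ball of constant radius.

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a:Q} holds.
\begin{itemize}
\item[(i)] With the search start, the tuning constants can be chosen so that the following holds for all $n,p\ge1$, $1\le s\le dp$, $x\ge0$ and all laws in $\mathcal P(s)$. With probability at least $1-e^{-\ell(s)-x}$,
\[
\|\widehat\bbeta_n-\bbeta_0\|\le C\sqrt{\frac{s\log(edp/s)+x}{n}},
\]
and with probability at least $1-e^{-\ell(s)}$,
\[
\|\widehat\bbeta_n\|_0\le Cs\qquad\text{and}\qquad\|\widehat\bbeta_n-\bbeta_0\|_1\le Cs\sqrt{\frac{\log(edp/s)}{n}}.
\]
\item[(ii)] If Assumption \ref{a:V} also holds, the same conclusions hold with the zero start and a global score that does not depend on $(n,p,s)$. The estimator is then computed in $O\{np\log(en)\}$ operations.
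\end{itemize}
\end{theorem}

An evaluation of a fixed function of $d+1$ variables, such as a score, is counted as $O(1)$ operations. The theorem gives consistency as soon as $\ell(s)=o(n)$. In that case, for a new covariate vector $\bX$ and any fixed $\tau^*\in\cI$, the extrapolated quantile $Q(\tau^*,\bgamma(\bX,\widehat\bbeta_n))$ has error $O_p(\sqrt{\ell(s)/n})$, since $Q(\tau^*,\cdot)$ is locally Lipschitz.

We now compare with Theorem 4 of \cite{ZSLT21}. Its Euclidean bound is $6L\sqrt s\lambda/(4\alpha-\mu)$, where $\lambda\gtrsim\sqrt{\log p/n}$, $L$ and $\mu$ are constants of the penalty, and $\alpha=f_{\min}\lambda^0_{\min}/2$. Over the ball $\|\bbeta-\bbeta_0\|\le R$, the quantity $f_{\min}$ bounds from below the conditional density at $q_k(\bgamma(\bX,\bbeta))$, and $\lambda^0_{\min}$ bounds from below the eigenvalues of $\sum_kE\{(\partial q_k/\partial\bbeta)(\partial q_k/\partial\bbeta)'\}$. It is also assumed that $\|\bX\|_\infty\le C_X$.

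Suppose that $\gamma_1$ is a location index with the identity link. As $\bbeta_1$ varies in the ball, $q_k$ sweeps an interval of length $2R\|\bX\|$, and hence $2R\|\bX\|f_{\min}\le1$. The first diagonal block of the above matrix is $KE(\bX\bX')$, so $\lambda^0_{\min}\le KE\|\bX\|^2/p$. Together with $\|\bX\|\le C_X\sqrt p$, these give
\[
\alpha\le\frac{KC_X}{4R\sqrt p}.
\]
For such models the earlier bound is therefore at least of order $\sqrt{sp\log p/n}$, whereas the constant in Theorem \ref{t:main} is free of $p$.

The two sets of hypotheses are not nested. We require a sub-Gaussian design, two derivatives, a Jacobian of full rank and a bound on $\|\bbeta_0\|$. We do not require the unknown ball, curvature on that ball, bounded covariates or a bounded gradient of $q_k$. The last of these fails for the Tukey lambda model with the links of \cite{ZSLT21}.

\subsection{Statistical and computational lower bounds}\label{sec:lower}

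The first lower bound uses the standard Fano argument; see \cite{WH24} for linear quantile regression.

\begin{theorem}\label{t:minimax}
Consider a model in Example \ref{ex:tail} with $g_1(x)=x$. Suppose that $\sigma\ge3$, $\kappa\le1/2$, and $\Gamma$ has an interior point $\bgamma^*$ with $\|\bgamma^*\|<R$ and $g_3(\gamma_3^*)<0$. Then, for $p\ge9$ and $4\le s\le p$, every estimator $\widetilde\bbeta$ satisfies
\[
\sup_{\mathcal P(s)}P\Big[\|\widetilde\bbeta-\bbeta_0\|\ge c\min\big\{1,\sqrt{\ell(s)/n}\big\}\Big]\ge c .
\]
\end{theorem}

We next examine Assumption \ref{a:V}. If every silent mixture has a constant $\bG$, Theorem \ref{t:main}(ii) applies for all $(\Gamma,\sigma,\kappa,R)$. The next theorem treats the complementary case in the low-degree framework \citep{KWB19}. Its proof adapts the hidden-direction construction of \cite{DKS17} and the Hermite calculation of \cite{DPLB24}.

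\begin{theorem}\label{t:lowdeg}
Suppose that Assumption \ref{a:Q} holds and some silent mixture has a nonconstant $\bG$. Then there exist $(\Gamma,\sigma,\kappa,R)$ and $C$, depending only on this mixture, such that for all $s\ge C$ and $p\ge s^2$ there is a prior on $\mathcal P(s)$ with the following property. Let $P_1$ be the resulting law of the sample. Under $P_0$, let the responses have the same law as under $P_1$, and let the covariates be an intercept and $p-1$ independent standard normal variables, independent of the responses. If $CnD^2\le s^2$, then
\[
(E_1f-E_0f)^2\le\frac{CnD^2}{s^2}\operatorname{var}_0(f)
\]
for every polynomial $f$ of degree at most $D$ in the covariates whose coefficients are bounded measurable functions of the responses.
\end{theorem}

When $nD^2=o(s^2)$, such polynomials thus cannot separate the model from one in which the covariates are irrelevant, although Theorem \ref{t:main}(i) gives consistent estimation once $\ell(s)=o(n)$. This is commonly read as evidence of computational hardness. It is not a lower bound against all polynomial-time algorithms.

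\begin{example}\label{ex:silent}
Take the Tukey lambda model with $g_1(x)=x$ and $g_2(x)=\log(1+e^x)$, but assume it only on $\cI=(0.96,0.99)$. Fix $\gamma_3$ with $g_3(\gamma_3)<0$, and let $\bgamma^{(j)}=(-j,u(2j-1),\gamma_3)'$ for $j=-1,0,1$. As $u\to\infty$, the intervals $J_j=Q(\cI,\bgamma^{(j)})$ tend to $1$, $0$ and $\infty$, respectively. For large $u$ they are therefore separated, in the order $J_0,J_{-1},J_1$.

Choose a distribution function $F_0$ that obeys the model at $\bgamma^{(0)}$ and equals one on $J_{-1}$. Choose $F_1$ that obeys the model at $\bgamma^{(1)}$ and has $F_1\{Q(\tau,\bgamma^{(-1)})\}=4\tau-3\in(0.84,0.96)$ for $\tau\in\cI$. Then $F_{-1}=(3F_0+F_1)/4$ obeys the model at $\bgamma^{(-1)}$. Draw $j=-1,0,1$ with probabilities $12/22$, $9/22$ and $1/22$, set $\bG=\bgamma^{(j)}$, and draw $Y$ from $F_j$. For every $y$,
\[
22\,E\{(j+1/2)I(Y\le y)\}=-6F_{-1}(y)+4.5F_0(y)+1.5F_1(y)=0 .
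\]
Since $\bG$ is affine in $j$, this mixture is silent.
\end{example}

By Lemma \ref{l:tail}, no such mixture exists on $\cI=(0.96,1)$. The assumption on the far tail, which was introduced for extrapolation, therefore also has a computational role.

\section{Implementation issues}

One step of \eqref{iteration} requires $2d$ products of the design matrix or its transpose with a vector, and one selection of the largest entries. The law of $\bX$ is not used, and the sample is not split.

In terms of the constants $a$, $b$ and $r_*$ of Lemma \ref{l:pop}, the proof takes $\eta=a/(8b^2)$, $\delta=a\eta/8$ and $c_0$ sufficiently small. The global score is that of Theorem \ref{t:dual} with $M=2\sigma R$ and $\epsilon=ar_*^2/4$. It is described by finitely many rational numbers, in which the inequalities \eqref{global} are linear, and it is fixed once for the model class. Theorem \ref{t:dual} proves that it exists but does not bound its degree. The constants in Theorem \ref{t:main}(ii) are accordingly not explicit, and no claim is made about performance at moderate sample sizes.

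\section{Conclusions and discussions}

Sparse quantile index regression can be estimated at the minimax rate, adaptively and without prior localization of the parameter. For the heavy-tailed location, scale and shape models that motivate it, this takes nearly linear time. Silent mixtures separate the models covered by our algorithm from those with a low-degree barrier.

Two questions remain. The first is to construct global scores with small explicit constants for particular families. The second is to decide when Assumption \ref{a:V} holds for models in which every conditional tail is bounded. For those models we have proved the rate, through Theorem \ref{t:main}(i), but not the running time.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix: Technical details}

\subsection{Proofs for the global score}

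\begin{proof}[Proof of Lemma \ref{l:tail}]
(i) Let $\dot Q_0=\partial Q_0/\partial\tau$, which is positive, and $U(\tau,\lambda)=\partial\log\dot Q_0/\partial\lambda$. We first check that $U$ is strictly decreasing in $\tau\in(1/2,1)$ for $\lambda<1$. For the second and third models, $U$ equals $\log(1-\tau)$ and $\log(-\log\tau)$. For the Tukey lambda model,
\[
U=(1-\omega)\log\tau+\omega\log(1-\tau),\qquad\omega=\big[1+\{(1-\tau)/\tau\}^{1-\lambda}\big]^{-1}.
\]
Since $\omega>1/2$ and $\omega$ increases with $\tau$,
\[
\frac{\partial U}{\partial\tau}=\frac{\partial\omega}{\partial\tau}\log\frac{1-\tau}{\tau}+\frac{1-\omega}{\tau}-\frac{\omega}{1-\tau}<0 .
\]

Write $\theta_j=g_j(\gamma_j)$. If two parameters $\bm\theta$ and $\widetilde{\bm\theta}$ give the same quantiles at three levels, Rolle's theorem yields two levels at which $\theta_2\dot Q_0(\tau,\theta_3)=\widetilde\theta_2\dot Q_0(\tau,\widetilde\theta_3)$. The integral $\int_{\theta_3}^{\widetilde\theta_3}U(\tau,\lambda)d\lambda$ takes the same value at these two levels. This forces $\theta_3=\widetilde\theta_3$, and then $\bm\theta=\widetilde{\bm\theta}$.

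Similarly, if $c_1+c_2Q_0+c_3\partial Q_0/\partial\lambda$ vanishes at three levels, then $c_2+c_3U$ vanishes at two, so that $c_3=c_2=c_1=0$. As $g_2>0$ and the derivatives of the $g_j$'s do not vanish, the Jacobian has rank three.

(ii) After changing signs of coordinates, we may suppose that $g_1$, $g_2$ and $-g_3$ are increasing. Let $(\bG,Y)$ be a silent mixture with $P(\bG\in\Gamma)>0$. We show that $G_3$, $G_2$ and $G_1$ are constant, in this order. Put $\theta_j=g_j(G_j)$, $\xi=-\theta_3$ and $S(y|\bG)=P(Y>y|\bG)$. Then $P(\xi>0)>0$, the variables $\theta_1$ and $\theta_2$ have moments of all orders, and
\begin{equation}\label{cov}
E\{(G_j-EG_j)S(y|\bG)\}=0\quad\text{for all real $y$ and }j=1,2,3 .
\end{equation}

Fix $\nu>0$ and let $W=|\theta_1|+\theta_2/\nu$. For $0<u<1-\tau_0$ we have $u\le A(1-u)<B(1-u)\le1$, and hence $Q(1-u,\bG)\le Wu^{-\nu}$ on $\{\xi\le\nu\}$. Taking $u=(W/y)^{1/\nu}$ gives
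\begin{equation}\label{dom}
y^{1/\nu}S(y|\bG)\le W^{1/\nu}/(1-\tau_0)\quad\text{for all }y>0,\text{ on }\{\xi\le\nu\},
\end{equation}
the bound being trivial if $u\ge1-\tau_0$. On $\{\xi>0\}$ we have $Q(1-u,\bG)\sim\theta_2u^{-\xi}/\xi$ as $u\downarrow0$, and so
\begin{equation}\label{lim}
y^{1/\xi}S(y|\bG)\to(\theta_2/\xi)^{1/\xi}\quad\text{as }y\to\infty .
\end{equation}

Suppose that $G_3$ is not constant. Any $z$ slightly below the essential supremum of $G_3$, or large enough if the latter is infinite, satisfies $z>EG_3$, $P(G_3>z)>0$ and $\nu:=-g_3(z)>0$. Multiply \eqref{cov} for $j=3$ by $y^{1/\nu}$ and let $y\to\infty$. The contribution of $\{G_3\le z\}$ stays bounded by \eqref{dom}. On $\{G_3>z\}$ the integrand is nonnegative and tends to infinity by \eqref{lim}. Fatou's lemma gives a contradiction. Thus $\xi$ is a positive constant.

Next take $\nu=\xi$. By \eqref{cov}--\eqref{lim} and dominated convergence, $\operatorname{cov}\{G_2,g_2(G_2)^{1/\xi}\}=0$. Since $g_2$ is strictly increasing, $G_2$ is constant.

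Finally, take $y=Q(\tau_1,E\bG)$. Then $S(y|\bG)-(1-\tau_1)$ has the same sign as $G_1-EG_1$, and is nonzero when the latter is nonzero. By \eqref{cov}, $G_1$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dual}]
Suppose first that the scores exist. For a silent mixture, take $\bH=E(\bG)$ and $M$ large. The left side of \eqref{global} is zero, and letting $\epsilon\downarrow0$ gives Assumption \ref{a:V}.

For the converse, equip $\mathcal M=\mathcal M(M)$ with the topology of weak convergence. Since $\cI$ is open and $Q$ is strictly increasing in $\tau$, condition \eqref{constraint} is equivalent to
\[
E\big(w(\bG,\bH)[I\{Y<Q(\tau,\bG)\}-\tau]\big)\le0\le E\big(w(\bG,\bH)[I\{Y\le Q(\tau,\bG)\}-\tau]\big)
\]
for all $\tau\in\cI$ and all bounded continuous $w\ge0$. The first integrand is lower semicontinuous and the second is upper semicontinuous, so both inequalities pass to weak limits. So do $E\exp(\|\bG\|^2/M^2)\le2$ and $E\exp(\|\bH\|^2/M^2)\le2$. All these constraints are linear in the law, and the last two imply tightness because $[-\infty,\infty]$ is compact. Hence $\mathcal M$ is convex and compact.

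For $\mu\in\mathcal M$ and $\bphi\in\mathcal V$, define
\[
\mathcal A(\mu,\bphi)=E_\mu\{(\bG-\bH)'\bphi(\bH,Y)\},\qquad
\mathcal D(\mu)=E_\mu\{\|\bG-\bH\|^2I(\bG\in\Gamma)\}.
\]
The variable $\|\bG-\bH\|^2$ is uniformly integrable over $\mathcal M$, and $\Gamma$ is closed. Thus $\mathcal A(\cdot,\bphi)$ is continuous and $\mathcal D$ is upper semicontinuous. The minimax theorem of \cite{Fan53} allows the minimum and supremum to be interchanged for a function that is convex and lower semicontinuous on a compact convex Hausdorff space in its first argument, and concave on a convex set in its second. Therefore
\begin{equation}\label{minimax}
\sup_{\bphi\in\mathcal V}\min_{\mu\in\mathcal M}\{\mathcal A(\mu,\bphi)-\mathcal D(\mu)\}
=\min_{\mu\in\mathcal M}\sup_{\bphi\in\mathcal V}\{\mathcal A(\mu,\bphi)-\mathcal D(\mu)\}.
\end{equation}

Fix $\mu$. If $\mathcal A(\mu,\cdot)$ is not identically zero, the supremum on the right is infinite, since $\mathcal V$ is a linear space. Otherwise, the density of polynomials in $C([-\pi/2,\pi/2]^{d+1})$ gives $E_\mu(\bG|\bH,Y)=\bH$. For almost every $\mathbf h$, the conditional law of $(\bG,Y)$ given $\bH=\mathbf h$ is then a silent mixture with mean index $\mathbf h$. Indeed, $E\{\exp(\|\bG\|^2/M^2)|\bH\}$ is finite almost surely, and \eqref{constraint} extends from rational levels to all of $\cI$ by monotonicity. Assumption \ref{a:V} gives $\bG=\bH$ almost surely on $\{\bG\in\Gamma\}$, that is, $\mathcal D(\mu)=0$.

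The right side of \eqref{minimax} is thus nonnegative, and some $\bphi$ satisfies \eqref{global} with $\epsilon/2$. Since $E_\mu\|\bG-\bH\|$ is bounded on $\mathcal M$, a sufficiently close rational approximation of its coefficients satisfies \eqref{global} with $\epsilon$.
\end{proof}

\subsection{Proofs for high-dimensional estimation}

Lemma \ref{l:det} is the deterministic analysis of one step, Lemma \ref{l:pop} concerns the population score, and Lemmas \ref{l:chain} and \ref{l:pilot} give the stochastic analysis. Let $\mathbb B(k)=\{\bv\in\mathbb{R}^N:\|\bv\|\le1,\ \|\bv\|_0\le k\}$, and let $\bv_J$ be $\bv$ with the entries outside $J$ set to zero. For $\bv\in\mathbb{R}^N$ and $\mathbf a\in\mathbb{R}^d$, we repeatedly use
\begin{equation}\label{subg}
\bv'(\mathbf a\otimes\bX)=\mathbf a'\bgamma(\bX,\bv),\quad
\big\|\,\|\bgamma(\bX,\bv)\|\,\big\|_{\psi_2}\le\sigma\|\bv\|,\quad
E\{\|\bgamma(\bX,\bv)\|^2I(\bG\in\Gamma)\}\ge\kappa\|\bv\|^2 .
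\end{equation}
The second relation follows from Jensen's inequality with the weights $\|\bv_j\|^2/\|\bv\|^2$, and the third from summing over the $d$ blocks.

\begin{lemma}\label{l:det}
Let $0<a\le b$, $\eta=a/(8b^2)$, $\delta=a\eta/8$, $m=\lceil\delta^{-2}\rceil+1$ and $\min(ms,N)\le k\le\bar k\le N$. Suppose that $\|\bbeta\|_0\le\bar k$, that $\bDelta=\bbeta-\bbeta_0$ has norm at most $r$, and that $\bg\in\mathbb{R}^N$ satisfies
\[
\bDelta'\bg\le-a\|\bDelta\|^2+ar^2/2\qquad\text{and}\qquad\sup_{\bv\in\mathbb B(3\bar k)}\bv'\bg\le2br .
\]
Then $\|\mathcal T_k(\bbeta+\eta\bg)-\bbeta_0\|\le(1-\delta)r$.
\end{lemma}

\begin{proof}
Let $\bz=\bbeta+\eta\bg$, let $J_1$ be the $k$ retained coordinates, and let $J_0$ be the support of $\bbeta_0$. The union $J$ of $J_0$, $J_1$ and the support of $\bbeta$ has at most $3\bar k$ elements. As $2a\eta<1$,
\[
\|\bz_J-\bbeta_0\|^2=\|\bDelta+\eta\bg_J\|^2\le(1-2a\eta)\|\bDelta\|^2+a\eta r^2+4b^2\eta^2r^2\le(1-4\delta)r^2 .
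\]
If $k=N$, then $J_0\setminus J_1$ is empty. Otherwise $k\ge ms$. There are then at least $(m-1)s$ coordinates in $J_1\setminus J_0$, and each entry of $\bz$ there dominates every entry in $J_0\setminus J_1$. In both cases,
\[
\|\bz_{J_0\setminus J_1}\|\le(m-1)^{-1/2}\|\bz_{J_1\setminus J_0}\|\le\delta\|\bz_J-\bbeta_0\| .
\]
Consequently,
$\|\bz_{J_1}-\bbeta_0\|\le\|\bz_{J_0\cup J_1}-\bbeta_0\|+\|\bz_{J_0\setminus J_1}\|\le(1+\delta)(1-2\delta)r\le(1-\delta)r$.
\end{proof}

Write $F(y|\bX)=P(Y\le y|\bX)$ and $f_k(\bgamma)=\{\partial Q(\tau_k,\bgamma)/\partial\tau\}^{-1}$. When $\bG$ lies in a fixed compact set, we have, for all real $y$,
\begin{align}
|F(y|\bX)-\tau_k-f_k(\bG)\{y-q_k(\bG)\}|&\le C\{y-q_k(\bG)\}^2,\label{taylor}\\
|F(y|\bX)-\tau_k|&\ge c\min\{|y-q_k(\bG)|,1\}.\label{growth}
\end{align}
To see this, note that on an interval of constant radius around $q_k(\bG)$, the function $F(\cdot|\bX)$ is the inverse of $Q(\cdot,\bG)$. By Assumption \ref{a:Q} and compactness, its first derivative there is bounded above and away from zero, and its second derivative is bounded. Outside that interval, \eqref{taylor} follows from $0\le F\le1$, and \eqref{growth} from monotonicity.

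\begin{lemma}\label{l:pop}
Let $\bPhi=E\bPhi_n$. Under Assumptions \ref{a:Q} and \ref{a:X}, there are constants $0<a\le b$ and $0<r_*<\min(1,R)$ such that, whenever $0<r\le r_*$ and $\|\bDelta\|\le r$,
\begin{gather}
\bDelta'\bPhi(\bbeta_0+\bDelta;r)\le-a\|\bDelta\|^2+ar^2/4,\qquad\|\bPhi(\bbeta_0+\bDelta;r)\|\le br,\label{S1}\\
\|\bphi_r(\bgamma,y)\|\le b,\qquad\|\bphi_r(\bgamma,y)-\bphi_r(\widetilde\bgamma,y)\|\le(b/r)\|\bgamma-\widetilde\bgamma\|\quad\text{for all }\bgamma,\widetilde\bgamma,y.\label{S2}
\end{gather}
Under Assumption \ref{a:V}, $\bphi^{\rm g}$ and $b$ can be chosen so that these hold for all $0<r\le R$.
\end{lemma}

\begin{proof}
Consider the local score with $r\le1$. The function $\chi\nabla q_k$ is Lipschitz with compact support, and $q_k$ is Lipschitz on that support. This gives \eqref{S2}.

Put $\bD=\bgamma(\bX,\bDelta)$, $\bH=\bG+\bD$ and
\[
\bm\Omega(\bgamma)=\chi(\bgamma)\sum_{k=1}^Kf_k(\bgamma)\nabla q_k(\bgamma)\nabla q_k(\bgamma)' .
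\]
This matrix is bounded and positive semidefinite, and on $\Gamma$ its eigenvalues are at least a constant $\omega\in(0,1]$. We claim that
\begin{equation}\label{expansion}
\|E\{\bphi_r^{\rm loc}(\bH,Y)|\bX\}+\bm\Omega(\bG)\bD\|\le C(\|\bD\|^2+r^2).
\end{equation}
If $\|\bD\|>1$, this follows from the boundedness of the score and of $\bm\Omega$. If $\|\bD\|\le1$ and $\operatorname{dist}(\bG,\Gamma)>2$, both terms on the left vanish. In the remaining case $\bG$ and $\bH$ lie in a fixed ball, and \eqref{taylor} gives
\begin{align*}
E\Big[\Lambda\Big\{\frac{q_k(\bH)-Y}{r}\Big\}\Big|\bX\Big]
&=\int_{-1/2}^{1/2}F\{q_k(\bH)+ru|\bX\}\,du\\
&=\tau_k+f_k(\bG)\nabla q_k(\bG)'\bD+O(\|\bD\|^2+r^2),
\end{align*}
because the term linear in $u$ integrates to zero. Since $(\chi\nabla q_k)(\bH)=(\chi\nabla q_k)(\bG)+O(\|\bD\|)$, the claim follows.

By \eqref{subg}, \eqref{expansion} and the Cauchy--Schwarz inequality, for every $\bv\in\mathbb{R}^N$,
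\[
\big|\bv'\bPhi(\bbeta_0+\bDelta;r)+E\{\bgamma(\bX,\bv)'\bm\Omega(\bG)\bD\}\big|\le Cr^2\|\bv\| .
\]
The expectation is at most $Cr\|\bv\|$ in absolute value, and is at least $\omega\kappa\|\bDelta\|^2$ for $\bv=\bDelta$. Hence \eqref{S1} holds with $a=\omega\kappa$ and a sufficiently small $r_*$.

For $r_*<r\le R$, take $\bphi^{\rm g}$ from Theorem \ref{t:dual} with $M=2\sigma R$ and $\epsilon=ar_*^2/4$. Since $\|\bbeta_0+\bDelta\|\le2R$ and $(\bG,\bH)$ is a function of $\bX$, the law of $(\bG,\bH,Y)$ belongs to $\mathcal M(M)$. By \eqref{global} and \eqref{subg},
\[
\bDelta'\bPhi(\bbeta_0+\bDelta;r)=-E\{(\bG-\bH)'\bphi^{\rm g}(\bH,Y)\}\le-\kappa\|\bDelta\|^2+ar^2/4,
\]
and $\kappa\ge a$. The score $\bphi^{\rm g}$ is bounded and Lipschitz in $\bgamma$, uniformly in $y$, and \eqref{subg} gives $\|\bPhi\|\le C$. As $r$ lies between two positive constants, the other three inequalities hold after enlarging $b$.
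\end{proof}

The next lemma is a standard chaining bound. We write $P_n$ for the empirical mean and $P$ for the expectation.

\begin{lemma}\label{l:chain}
Let $1\le k\le N$ and $\mathbb T=\mathbb B(3k)\times\mathbb B(3k)$. Let $f_{\bw}(Y,\bX)$ be continuous in $\bw\in\mathbb T$, with $f_{\bm0}=0$ and $\|f_{\bw}-f_{\widetilde\bw}\|_{\psi_1}\le L\|\bw-\widetilde\bw\|$. If $\ell(k)\le x\le n$, then with probability at least $1-e^{-x}$,
\[
\sup_{\bw\in\mathbb T}|(P_n-P)f_{\bw}|\le CL\sqrt{x/n},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The set $\mathbb B(3k)$ is a union of at most $\binom Nk^3\le e^{3x}$ unit balls of dimension at most $3k\le3x$. For each $j\ge1$, $\mathbb T$ therefore has a $2^{-j}$-net with at most $e^{Cjx}$ points. Let $\pi_j\bw$ be a nearest point to $\bw$ in this net, and let $\pi_0\bw=\bm0$. There are at most $e^{2Cjx}$ increments $h=f_{\pi_j\bw}-f_{\pi_{j-1}\bw}$, each with $\|h\|_{\psi_1}\le2^{2-j}L$.

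Bernstein's inequality \citep[Section 2.8]{Ve18} states that $|(P_n-P)h|\le C\|h\|_{\psi_1}(\sqrt{z/n}+z/n)$ with probability at least $1-2e^{-z}$. Take $z$ to be a large multiple of $jx$ and use $1\le x\le n$. Outside an event of probability $2^{-j}e^{-x}$, all increments at level $j$ satisfy $|(P_n-P)h|\le CLj2^{-j}\sqrt{x/n}$. Summing over $j$ and using continuity proves the lemma.
\end{proof}

\begin{lemma}\label{l:pilot}
Under Assumptions \ref{a:Q} and \ref{a:X}, the radius of $\Pi$ can be chosen so that the following holds for all sufficiently small $c_0$. If $k_0\ge s$, the search start satisfies $\|\bbeta^{(0)}-\bbeta_0\|\le r_*$ with probability at least $1-\exp(-c_0nr_*^2)$.
\end{lemma}

\begin{proof}
Let $\bar L(\bbeta)$ be the expectation of \eqref{pilot} with $\Pi$ omitted, and let $\bH=\bgamma(\bX,\bbeta)$. Conditioning on $\bX$ gives
\begin{equation}\label{excess}
\bar L(\bbeta)-\bar L(\bbeta_0)=E\sum_{k=1}^K\int_{q_k(\bG)}^{q_k(\bH)}\frac{F(y|\bX)-\tau_k}{1+y^2}\,dy,
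\end{equation}
where every integral is nonnegative.

Suppose that $\|\bbeta\|\le R$ and $\|\bbeta-\bbeta_0\|\ge r_*$. By \eqref{subg}, $E\|\bH-\bG\|^2\ge\kappa r_*^2$ and $E\|\bH-\bG\|^4\le C$. The Paley--Zygmund and Markov inequalities then show that, for suitable constants, the event
\[
\{\|\bH-\bG\|\ge c,\ \|\bG\|\le C,\ \|\bH\|\le C\}
\]
has probability at least $c$. On this event, $\max_k|q_k(\bH)-q_k(\bG)|$ is bounded away from zero by injectivity and compactness. By \eqref{growth}, the quantity in \eqref{excess} is at least a constant $5c_1>0$.

The loss is bounded, and $\bgamma(\bX,\bbeta)$ has uniformly sub-Gaussian norm for $\|\bbeta\|\le R$. Hence a large constant radius for $\Pi$ gives $|EL_n(\bbeta)-\bar L(\bbeta)|\le c_1$ on this ball. With $\Pi$ included, the loss is uniformly Lipschitz in $\bgamma$. Apply Lemma \ref{l:chain} with $k=k_0$, $x=c_0nr_*^2$, and $f_{(\bu,\bv)}$ equal to the loss at $R\bu$ minus the loss at $\bm0$. For small $c_0$, its bound is at most $c_1$. On that event, every feasible $\bbeta$ with $\|\bbeta-\bbeta_0\|\ge r_*$ has $L_n(\bbeta)-L_n(\bbeta_0)\ge c_1$. As $\bbeta_0$ is feasible, such a $\bbeta$ is not a minimizer.
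\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We treat the two starts together. In both cases \eqref{S1} and \eqref{S2} hold for all $r\le r_0$. Take $\eta$, $\delta$ and $m$ from Lemma \ref{l:det}, require $c_0r_0^2\le1$, and put
\[
x_t=c_0nr_t^2,\qquad V=m\ell(s)+x,\qquad t^*=\min\{t\ge0:x_{t+1}<V\}.
\]
Then $x_{t^*}\le V/(1-\delta)^2$. For $t<t^*$ we have $x_{t+1}\ge m\ell(s)\ge\ell\{\min(ms,N)\}$, and therefore $k_t\ge k_{t+1}\ge\min(ms,N)\ge s$.

\smallskip
\noindent\textit{\textbf{The good event.}}
For $t<t^*$, define
\[
f_{(\bu,\bv)}=\bgamma(\bX,\bv)'\bphi_{r_t}\{\bG+r_t\bgamma(\bX,\bu),Y\}.
\]
By \eqref{S2},
\[
|f_{(\bu,\bv)}-f_{(\widetilde\bu,\widetilde\bv)}|\le b\|\bgamma(\bX,\bv-\widetilde\bv)\|+b\|\bgamma(\bX,\widetilde\bv)\|\,\|\bgamma(\bX,\bu-\widetilde\bu)\| .
\]
The radius $r_t$ has cancelled against the bandwidth. Since $\|Z_1Z_2\|_{\psi_1}\le\|Z_1\|_{\psi_2}\|Z_2\|_{\psi_2}$, Lemma \ref{l:chain} applies with a constant $L$. If $c_0$ is small enough, then with probability at least $1-e^{-x_t}$,
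\begin{equation}\label{good}
\sup_{\bu,\bv\in\mathbb B(3k_t)}\big|\bv'(\bPhi_n-\bPhi)(\bbeta_0+r_t\bu;r_t)\big|\le C\sqrt{c_0}\,r_t\le ar_t/4 .
\end{equation}

If $t^*\ge1$, let $\mathcal E$ be the event that \eqref{good} holds for all $t<t^*$ and $\|\bbeta^{(0)}-\bbeta_0\|\le r_0$. If $t^*=0$, let $\mathcal E$ be the whole sample space. For $1\le j\le t^*$,
\[
x_{t^*-j}\ge V(1-\delta)^{-2j}\ge V(1+2j\delta)\ge V+j .
\]
The requirement on $\bbeta^{(0)}$ is automatic for the zero start. For the search start it fails with probability at most $e^{-x_0}\le e^{-V}$, by Lemma \ref{l:pilot}. Thus $P(\mathcal E^c)\le2e^{-V}\le e^{-\ell(s)-x}$.

\smallskip
\noindent\textit{\textbf{Contraction up to $t^*$.}}
Work on $\mathcal E$, and suppose that $t<t^*$ and $\bDelta=\bbeta^{(t)}-\bbeta_0$ has norm at most $r_t$. Then $\bDelta/r_t\in\mathbb B(3k_t)$. By \eqref{S1} and \eqref{good}, the vector $\bg=\bPhi_n(\bbeta^{(t)};r_t)$ meets the conditions of Lemma \ref{l:det} with $(k,\bar k,r)=(k_{t+1},k_t,r_t)$. Hence $\|\bbeta^{(t+1)}-\bbeta_0\|\le r_{t+1}$. Moreover, $\|\bbeta^{(t+1)}-\bbeta^{(t)}\|\le2r_t$ and $k_{t+1}\ge1$, so the algorithm does not stop at $t$.

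By induction, the output has index at least $t^*$, and $\|\bbeta^{(t^*)}-\bbeta_0\|\le Cr_{t^*}$. This last bound also holds for $t^*=0$, since $\|\bbeta^{(0)}-\bbeta_0\|\le2R$ and $r_0$ is a constant.

\smallskip
\noindent\textit{\textbf{Steps after $t^*$.}}
Every accepted step has length at most $2r_t$. Consequently, on $\mathcal E$,
\[
\|\widehat\bbeta_n-\bbeta_0\|\le Cr_{t^*}+2\sum_{t\ge t^*}r_t\le(C+2/\delta)r_{t^*}\le C\sqrt{V/n},
\]
which is the Euclidean bound.

Now take $x=0$, so that $\ell(k_{t^*})\le x_{t^*}\le C\ell(s)$. If $k_{t^*}=js$ for a real number $j\ge1$, then
\[
\log(eN/s)\le(1+\log j)\log(eN/k_{t^*})\le2\sqrt j\,\log(eN/k_{t^*}).
\]
Hence $\ell(k_{t^*})\ge\sqrt j\,\ell(s)/2$, and $j\le C$. It follows that $\|\widehat\bbeta_n\|_0\le k_{t^*}\le Cs$, and the Cauchy--Schwarz inequality gives the $\ell_1$ bound.

Finally, $k_t=0$ once $c_0nr_t^2<1$. There are thus at most $C\log(en)$ steps, each costing $O(np)$ operations.
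\end{proof}

\subsection{Proofs for the lower bounds}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
Let $f$ be the continuous density whose quantile function is $Q(\tau,\bgamma^*)$ for $\tau>\tau_0$, and which has an exponential left tail of mass $\tau_0$. At $y=Q(\tau,\bgamma^*)$,
\[
\frac{d\log f(y)}{dy}=-\frac{\partial^2Q/\partial\tau^2}{(\partial Q/\partial\tau)^2}=O\{(1-\tau)^{-g_3(\gamma_3^*)}\}.
\]
Hence $\log f$ is Lipschitz on $\mathbb{R}$. If two densities satisfy $|\log(f_1/f_2)|\le z$, their Kullback--Leibler divergence is at most $\int(f_1-f_2)\log(f_1/f_2)\le2z^2$. The divergence of $f(\cdot-u)$ from $f$ is therefore at most $Cu^2$.

Let $k=\min\{s-3,\lfloor(p-1)/8\rfloor\}\ge s/16$. The sparse Varshamov--Gilbert lemma \citep[Lemma 4.14]{RH23} gives $\bw_1,\ldots,\bw_M\in\{0,1\}^{p-1}$, each with $k$ ones, with pairwise Hamming distances at least $k/2$ and
\[
\log M\ge(k/8)\log\{1+(p-1)/(2k)\}\ge c\,\ell(s).
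\]
Put $\bw_0=\bm0$ and $\bX=(1,\bZ')'$, where $\bZ$ has independent Rademacher entries. Under $P_j$, let $Y=\varepsilon k^{-1/2}\bw_j'\bZ+U$, where $U$ has density $f$ and is independent of $\bZ$. This is model \eqref{model} with intercepts $\bgamma^*$ and $k$ nonzero location slopes.

Take $\varepsilon=c_2\min\{1,\sqrt{\ell(s)/n}\}$ with $c_2$ small. Then $\|\bbeta_0\|\le R$ and $P(\bG\notin\Gamma)\le C\varepsilon^2$. For unit $\bu$ we have $\|\bu'\bX\|_{\psi_2}\le3$ and $E\{(\bu'\bX)^2I(\bG\in\Gamma)\}\ge1-C\varepsilon\ge1/2$. Thus $P_j\in\mathcal P(s)$.

The $M+1$ parameters are $\varepsilon/\sqrt2$-separated, $M\ge2$, and the divergence of $P_j^n$ from $P_0^n$ is at most $Cn\varepsilon^2\le(\log M)/16$. Under these three conditions, Theorem 2.5 of \cite{Ts09} states that, for any estimator, there is a $P_j$ under which the error is at least $\varepsilon/(2\sqrt2)$ with probability bounded below by an absolute constant.
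\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lowdeg}]
Let $h\ge1$ be the rank of $\operatorname{var}(\bG)$. Write $\bG=E\bG+\mathbf A\bZ$, where $\mathbf A$ has full column rank and $\bZ\in\mathbb{R}^h$ is sub-Gaussian, with $E(\bZ\bZ')=\mathbf I_h$ and $E(\bZ|Y)=\bm0$.

Let $m=\lfloor(s/d-1)/h\rfloor$, so that $m\ge cs$ and $1+hm^2\le p$. Divide $m^2$ coordinates into $m$ blocks of size $m$. Draw a unit vector $\bv$ by placing $m^{-1/2}$ at one uniformly chosen coordinate of each block, independently. Let $\bV$ be $\bv\otimes\mathbf I_h$, padded with zero rows to size $(p-1)\times h$. Given $\bv$, set
\[
\bX=(1,\bW')',\qquad\bW=\bV\bZ+(\mathbf I-\bV\bV')\bm\xi,
\]
where $\bm\xi$ is standard normal and independent of $(\bZ,Y)$.

Then $\bG=E\bG+\mathbf A\bV'\bW$, so \eqref{model} holds with $\|\bbeta_0\|^2=E\|\bG\|^2$ and $\|\bbeta_0\|_0\le d(1+hm)\le s$. Also $E(\bX\bX')=\mathbf I$, and $\bX$ is uniformly sub-Gaussian. Assumption \ref{a:X} therefore holds with $\kappa=1/2$ and a large ball $\Gamma$. This defines the prior. The responses $\mathbf Y=(Y_1,\ldots,Y_n)$ are independent of $\bv$.

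Let $\mathrm{He}_j(\bz)$ be the Hermite tensor of order $j$, defined by
\[
\exp(\mathbf t'\bz-\|\mathbf t\|^2/2)=\sum_{j\ge0}\langle\mathrm{He}_j(\bz),\mathbf t^{\otimes j}\rangle/j! .
\]
Put $\bm\zeta_j(Y)=E\{\mathrm{He}_j(\bZ)|Y\}$ and $\lambda_j=E\|\bm\zeta_j(Y)\|^2/j!$, so that $\lambda_0=1$ and $\lambda_1=0$. For a standard normal $\bm\xi_0\in\mathbb{R}^h$ we have $\mathrm{He}_j(\bz)=E(\bz+\mathrm i\bm\xi_0)^{\otimes j}$. By Jensen's inequality and sub-Gaussianity,
\[
\lambda_j\le E(\|\bZ\|^2+\|\bm\xi_0\|^2)^j/j!\le C^j .
\]
Integrating $\bm\xi$ out of the generating function gives $E\{\mathrm{He}_j(\bW)|Y,\bv\}=\bV^{\otimes j}\bm\zeta_j(Y)$. For an independent copy $\widetilde\bv$ of $\bv$, we have $\bV'\widetilde\bV=\varrho\,\mathbf I_h$ with $\varrho=\bv'\widetilde\bv$, and hence
\[
\langle\bV^{\otimes j}\bm\zeta_j,\widetilde\bV^{\otimes j}\bm\zeta_j\rangle=\varrho^j\|\bm\zeta_j\|^2 .
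\]

Expand $f=\sum_{|\alpha|\le D}c_\alpha(\mathbf Y)H_\alpha(\bW_1,\ldots,\bW_n)$ in orthonormal Hermite polynomials. The term $\alpha=0$ has the same mean under $P_0$ and $P_1$, and $\operatorname{var}_0(f)\ge\sum_{\alpha\ne0}Ec_\alpha^2$. By the Cauchy--Schwarz inequality, $(E_1f-E_0f)^2\le\Sigma\operatorname{var}_0(f)$, where
\[
\Sigma=\sum_{1\le|\alpha|\le D}E\big[\{E_1(H_\alpha|\mathbf Y)\}^2\big]
=\sum_{j=1}^DE(\varrho^j)\sum_{j_1+\cdots+j_n=j}\ \prod_{i=1}^n\lambda_{j_i}.
\]
The second equality follows by writing each square as an average over $(\bv,\widetilde\bv)$ and using the independence of the observations given $\bv$.

Since $\lambda_1=0$, only tuples with at most $j/2$ nonzero entries contribute. There are at most $2^jn^{j/2}$ such tuples, and none for $j=1$. The variable $m\varrho$ is binomial with parameters $(m,1/m)$, so $Ee^{m\varrho}\le e^{e-1}<6$ and $E(\varrho^j)\le6\,j!/m^j\le6(D/m)^j$ for $j\le D$. Hence
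\[
\Sigma\le6\sum_{j\ge2}\big(2CD\sqrt n/m\big)^j .
\]
As $m\ge cs$, this is at most a constant multiple of $nD^2/s^2$ whenever the latter is sufficiently small.
\end{proof}

\end{document}
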